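# Exact Stability of Convex Sets under Constant-Gain Iterations: A Characterization of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant-gain iterations whose search direction is locally Lipschitz and satisfies a restricted secant inequality with respect to a compact, convex set $\mathcal A$, but need not vanish on $\mathcal A$. Such a set is known to be semiglobally, practically, asymptotically stable. We prove that the word "practically" can be deleted for every such search direction if and only if $\mathcal A$ is a polytope. For unconstrained iterations, we also find the exact worst-case gain threshold for invariance of a full-dimensional polytope, and the worst-case size of the excursions from two other classes of sets. As the gain $\alpha$ tends to zero, this size is of order $\alpha$ for semialgebraic convex sets other than polytopes. It is of order $\alpha^{1-\delta+1/\delta}$ for planar convex bodies whose curvature measure is Ahlfors regular of dimension $\delta\in(0,1)$.

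## I. Introduction

We determine the convex sets whose practical stability under a constant-gain iterative method is automatically exact. The method is
$$y^+=\mathbf P_\Xi\big(y-\alpha s(y)\big),\qquad y\in\mathbb R^n, \tag{1}$$
where $\alpha>0$ is a gain and $\Xi$ is a closed, convex set containing a nonempty, compact, convex set $\mathcal A$. The search direction $s$ is locally Lipschitz, and for some $\tau>0$ it satisfies
$$(y-\mathbf P_{\mathcal A}(y))^Ts(y)\ge\tau\, d(y)^2,\qquad \forall y\in\mathbb R^n, \tag{2}$$
where $d(y)$ is the distance from $y$ to $\mathcal A$. Condition (2) is a strong pseudogradient property [3]. For gradients it is called the restricted secant inequality [4].

This system is the first example in Kvaternik's study [1] of semiglobal, practical, asymptotic stability (SPAS); see also Lemma 4.1 and Theorem 4.3 in [2]. Its distinguishing feature is that the points of $\mathcal A$ need not be fixed. The analysis in [1] rests on the estimate
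$$d(y^+)^2\le(1-2\alpha\tau+2\alpha^2L^2)\,d(y)^2+2\alpha^2s^*,\qquad s^*=\max_{\mathcal A}\|s\|^2, \tag{3}$$
where $L$ is a Lipschitz constant. It gives convergence to a neighborhood of $\mathcal A$ with radius of order $\sqrt\alpha$.

We ask when the last term in (3) reflects the dynamics, and when it is only an artifact of the estimate. The answer depends on the shape of $\mathcal A$. For a polytope the term can be removed, however large $s^*$ is, at the cost of a larger coefficient of $\alpha^2L^2$. For every other compact, convex set, there is a single $s$ for which the unconstrained iteration leaves $\mathcal A$ at every gain. Moreover, as the shape varies, the worst-case excursion can have order $\alpha^\gamma$ for any $\gamma\ge1$.

Two lines of earlier work are close to ours. The first views (1) as an Euler discretization. Attractors of differential equations have nearby attracting sets for one-step methods [5], and their distance can be bounded through the rate of attraction [6]. The general $O(\alpha)$ bound that we record is an elementary instance of this theory. Josz [7] gives Lyapunov criteria for the Euler method in which, as in [1], the permitted gain depends on the requested accuracy.

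The second line concerns invariance. Small Euler steps preserve invariant polyhedra of linear systems [8], and the largest such step can be computed by linear programming [9]. Schneider and Vidyasagar [10] proved the corresponding statement for linear fields on polyhedral cones. Gritzmann, Klee and Tam [11] showed that in dimension at least three it fails for smooth or strictly convex cones, but holds for some nonpolyhedral ones. Thus linear fields do not characterize polyhedral cones. We show that Lipschitz fields do characterize polytopes, and we strengthen invariance to contraction of the Euclidean distance, which survives projection onto $\Xi$.

Our proof of sufficiency uses Hoffman's error bound [12]. Our proof of necessity borrows from Klee [13] the idea of testing whether a convex set locally coincides with a cone.

The results are stated in §II, illustrated in §III and proved in §IV. Conclusions follow in §V.

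*Notation and Preliminaries.* Norms are Euclidean, and $\mathbf P_S$ is the projection onto a closed, convex set $S$. The set $\bar B_r(S)$ consists of all points within distance $r$ of a set or point $S$. We write $(r)_\pm=\max\{\pm r,0\}$. For $q\in\mathcal A$, the set of outer unit normals is
$$\mathcal N(q)=\{u:\ \|u\|=1,\ u^T(x-q)\le0\ \ \forall x\in\mathcal A\}.$$
A *polytope* is the convex hull of finitely many points. If $\mathcal A$ has interior points, a *facet* is an $(n-1)$-dimensional intersection of $\mathcal A$ with a supporting hyperplane.

## II. Exact and Practical Stability

Throughout, $\mathcal A\subset\mathbb R^n$ is nonempty, compact and convex, and $\tau>0$ is fixed.

**Definition II.1.** A map $s:\mathbb R^n\to\mathbb R^n$ is *admissible* if it is locally Lipschitz and satisfies (2).

**Definition II.2.** Fix $s$, $\Xi$ and $\alpha$. The set $\mathcal A$ is *stable* for (1) if for every $\varepsilon>0$, all trajectories starting sufficiently near $\mathcal A$ remain in $\bar B_\varepsilon(\mathcal A)$. The *excursion radius* is
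$$\rho(\alpha)=\sup\{d(y(t)):\ y(0)\in\mathcal A,\ t\in\mathbb N\}.$$

Stability implies $\rho(\alpha)=0$. Our main result is the following.

**Theorem II.1.** *The following properties are equivalent.*

- *P1: $\mathcal A$ is a polytope.*
- *P2: There is a number $K\ge1$, depending only on $\mathcal A$, with the following property. Let $\Xi\supset\mathcal A$ be closed and convex, let $s$ be admissible, let $\sigma>0$, and let $L\ge\tau$ be a Lipschitz constant of $s$ on $\bar B_\sigma(\mathcal A)$. Then for all $\alpha\le 1/(KL)$ and $y\in\bar B_\sigma(\mathcal A)$,*
$$d(y^+)^2\le(1-2\alpha\tau+K^2\alpha^2L^2)\,d(y)^2. \tag{4}$$
- *P3: With $\Xi=\mathbb R^n$, for every admissible $s$ there is at least one gain for which $\mathcal A$ is stable.*

*If $\mathcal A$ is not a polytope and $\Xi=\mathbb R^n$, there is a globally Lipschitz, admissible $s$ with $\rho(\alpha)>0$ for every $\alpha>0$.*

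The next theorem identifies the gains that a polytope tolerates.

**Theorem II.2.** *Let $\Xi=\mathbb R^n$, let $\mathcal A$ be a polytope with interior points, and set*
$$\kappa^*(\mathcal A)=\min_{F\text{ a facet}}\ \inf_{x\in\mathcal A\setminus F}\frac{\operatorname{dist}(x,\operatorname{aff}F)}{\operatorname{dist}(x,F)}.$$
*For $\alpha,L>0$, one has $\rho(\alpha)=0$ for every admissible $s$ that is $L$-Lipschitz on $\mathcal A$ if and only if $\alpha L\le\kappa^*(\mathcal A)$. If $n\ge2$ and $\mathcal A$ has $m$ facets, then $\kappa^*(\mathcal A)\le C_n m^{-1/(n-1)}$, where $C_n$ depends only on $n$.*

For other sets, we measure how quickly the residual vanishes with the gain.

**Definition II.3.** Let $\Xi=\mathbb R^n$. The set $\mathcal A$ has *practical order* $\gamma$ if both of the following hold.

(a) For every admissible $s$ and every $\sigma>0$, there are $C,\hat\alpha>0$ such that
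$$d(y(t))\le(1-\tfrac12\alpha\tau)^t\,d(y(0))+C\alpha^\gamma \tag{5}$$
whenever $\alpha\le\hat\alpha$, $y(0)\in\bar B_\sigma(\mathcal A)$ and $t\in\mathbb N$.

(b) For some admissible $s$, $\liminf_{\alpha\to0}\rho(\alpha)/\alpha^\gamma>0$.

**Definition II.4.** Let $\mathcal A\subset\mathbb R^2$ have interior points. Its *curvature measure* $\mu$ assigns to each boundary arc the angle through which the outer normal turns along it. We call $\mathcal A$ *$\delta$-regular* if $\mu$ is Ahlfors regular of dimension $\delta$; that is, for some $\Lambda\ge1$,
$$\Lambda^{-1}r^\delta\le\mu(\bar B_r(x))\le\Lambda r^\delta,\qquad \forall x\in\operatorname{supp}\mu,\ \forall r\in(0,1].$$

**Theorem II.3.** *Let $\Xi=\mathbb R^n$.*

1. *Every $\mathcal A$ satisfies (a) with $\gamma=1$.*
2. *If the relative boundary of $\mathcal A$ contains a relatively open $C^2$ piece with nonzero second fundamental form, then $\mathcal A$ has practical order $1$. This applies to every semialgebraic $\mathcal A$ that is not a polytope.*
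3. *If $\mathcal A\subset\mathbb R^2$ is $\delta$-regular with $0<\delta<1$, then $\mathcal A$ has practical order $1-\delta+1/\delta$.*

**Remark II.1 (Exponential stability).** For $\alpha\le\tau/(KL)^2$, inequality (4) gives $d(y^+)^2\le(1-\alpha\tau)d(y)^2$ on $\bar B_\sigma(\mathcal A)$. A polytope is therefore semiglobally exponentially stable, and globally so if $s$ is globally Lipschitz. The permitted gain involves neither $s^*$ nor a target accuracy. ◇

**Remark II.2 (Relation to SPAS).** A gain $\alpha$ can meet the practical stability requirement of [1] with radius $\rho_s$ only if $\rho_s\ge\rho(\alpha)$. Conversely, (5) gives both practical stability and practical attractivity for any radius exceeding $C\alpha^\gamma$. ◇

**Remark II.3 (Scope of the negative results).** The necessity statements and lower bounds concern excursions from $\mathcal A$. We do not claim that attractivity alone fails for every set other than a polytope. The search directions we construct are Lipschitz, as [1] allows, and need not be differentiable. ◇

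## III. Examples

**Example III.1 (The disc).** Let $\mathcal A$ be the unit disc, let $\Xi=\mathbb R^2$, and let $s(y)=\tau(y-\mathbf P_{\mathcal A}(y))+(y_2,-y_1)$. For $\|y\|=r\ge1$,
$$\|y^+\|^2=(r-\alpha\tau(r-1))^2+\alpha^2r^2.$$
Boundary points leave the disc at every gain. For small $\alpha$ there is an invariant circle at distance $\alpha/(2\tau)+O(\alpha^2)$ from $\mathcal A$. ◇

**Example III.2 (Polytopes with many facets).** A box has $\kappa^*=1$, and a regular $m$-gon with $m\ge4$ has $\kappa^*=\sin(2\pi/m)$. The exponent in Theorem II.2 is optimal in every dimension $n\ge2$, as we now show.

For $\epsilon\le\frac12$, take a maximal $\epsilon$-separated set of unit vectors $a_1,\dots,a_m$, so that $m$ is comparable to $\epsilon^{-(n-1)}$. Let $\mathcal A=\{x: a_j^Tx\le1\ \forall j\}$. Each inequality defines a facet $F_j$. Maximality gives $\|x\|^2\le(1-\epsilon^2/2)^{-2}\le1+2\epsilon^2$ on $\mathcal A$.

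Write $x\in\mathcal A$ as $(1-h)a_i+w$ with $w\perp a_i$. Then $h=\operatorname{dist}(x,\operatorname{aff}F_i)$ and $\|w\|^2\le2\epsilon^2+2h$. For $j\ne i$,
$$a_j^Tw\le(1-a_j^Ta_i)+h,\qquad 1-a_j^Ta_i\ge\epsilon^2/2.$$
Hence $a_i+\lambda w\in F_i$ for $\lambda=\epsilon^2/(\epsilon^2+2h)$. It follows that $\operatorname{dist}(x,F_i)\le h+(1-\lambda)\|w\|\le4h/\epsilon$, and so $\kappa^*(\mathcal A)\ge\epsilon/4$. ◇

**Example III.3 (Every order occurs).** Let $\theta:[0,1]\to[0,\pi]$ be $\pi$ times the Cantor function of a symmetric self-similar Cantor set of dimension $\delta$. Extend it by $\theta(r+1)=\theta(r)+\pi$. The curve with velocity $(\cos\theta(r),\sin\theta(r))$, $0\le r\le2$, closes by central symmetry and bounds a $\delta$-regular convex body. As $\delta$ ranges over $(0,1)$, its practical order ranges over $(1,\infty)$. For instance, $\delta=\frac12$ gives order $\frac52$. ◇

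## IV. Proofs of Theorems II.1–II.3

### 1) Preliminaries

We write $f=-s$. If $q\in\mathcal A$, $u\in\mathcal N(q)$ and $r\ge0$, then $q+ru$ projects to $q$. Thus (2) is equivalent to
$$u^Tf(q+ru)\le-\tau r,\qquad \forall q\in\mathcal A,\ u\in\mathcal N(q),\ r\ge0, \tag{6}$$
where the case $r=0$ follows by continuity. We call $f_0:\mathcal A\to\mathbb R^n$ *inward* if $u^Tf_0(q)\le0$ for all $q\in\mathcal A$ and $u\in\mathcal N(q)$.

**Construction IV.1 (Extending an inward field).** Given a Lipschitz, inward $f_0$, set
$$f(y)=f_0(\mathbf P_{\mathcal A}(y))-\tau\,(y-\mathbf P_{\mathcal A}(y)).$$
Then $s=-f$ is globally Lipschitz and admissible, and $f=f_0$ on $\mathcal A$. ◇

A field parallel to $\operatorname{aff}\mathcal A$ that is inward within $\operatorname{aff}\mathcal A$ is also inward in $\mathbb R^n$. The resulting unconstrained iteration preserves $\operatorname{aff}\mathcal A$. When constructing search directions, we may therefore assume that $\mathcal A$ has interior points.

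**Claim IV.1 (Recognizing a polytope).** *If $\mathcal A$ has interior points and finitely many facets have a union dense in $\partial\mathcal A$, then $\mathcal A$ is a polytope.*

*Proof.* The union is closed, so it equals $\partial\mathcal A$. The segment from an interior point to any $z\notin\mathcal A$ crosses one of these facets, and $z$ violates that facet's inequality. Thus $\mathcal A$ is a finite intersection of half-spaces. ◇

### 2) Polytopes Are Exactly Stable

We prove that P1 implies P2. Write $\mathcal A=\{x:a_i^Tx\le b_i\ \forall i\}$, with finitely many unit vectors $a_i$. For a nonempty index set $I$, let
$$G_I=\{x\in\mathcal A:\ a_i^Tx=b_i\ \ \forall i\in I\}.$$
Hoffman's theorem [12] bounds the distance to the solution set of a feasible, finite system of linear inequalities by a constant times the largest violation. Hence there is $H\ge1$ such that, whenever $G_I\ne\emptyset$,
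$$\operatorname{dist}(x,G_I)\le H\max_{i\in I}(b_i-a_i^Tx),\qquad\forall x\in\mathcal A. \tag{7}$$

Take $K=16H$, and let $\beta=\alpha L\le1/K$. For $y\in\bar B_\sigma(\mathcal A)$, put
$$v=f(y),\quad z=y+\alpha v,\quad p=\mathbf P_{\mathcal A}(y),\quad q=\mathbf P_{\mathcal A}(z),$$
$$\nu_0=y-p,\quad\nu_1=z-q,\quad d_0=\|\nu_0\|,\quad d_1=\|\nu_1\|,\quad e=\|\nu_1-\nu_0\|.$$
Since $q\in\Xi$ and $\mathbf P_\Xi$ is nonexpansive, $d(y^+)\le d_1$. The factor in (4) is nonnegative, so we may assume $d_1>0$. Let $u=\nu_1/d_1$.

From $\nu_1^T(p-q)\le0$ we obtain $d_1^2\le\nu_1^T\nu_0+\alpha\nu_1^Tv$. Since $2\nu_1^T\nu_0=d_0^2+d_1^2-e^2$, this reads
$$d_1^2\le d_0^2-e^2+2\alpha d_1\,u^Tv. \tag{8}$$
We will bound $u^Tv$ by finding a point near $y$ at which (6) applies with the *new* normal $u$.

Let $I$ be the set of constraints active at $q$. The vector $u$ is a nonnegative combination of the $a_i$ with $i\in I$, so it is an outer normal at every point of $G_I$. For $i\in I$, let $h_i=b_i-a_i^Tp$. By (7), some point of $G_{\{i\}}$ lies within $d_0+Hh_i$ of $y$. At that point $a_i^Tf\le0$ by (6), and therefore $a_i^Tv\le L(d_0+Hh_i)$. Using $q-p=\alpha v-(\nu_1-\nu_0)$, we get
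$$h_i=a_i^T(q-p)\le\beta(d_0+Hh_i)+e.$$
Thus $h_i\le2(\beta d_0+e)$ for every $i\in I$.

A second use of (7) gives $x\in G_I$ with $\|x-p\|\le2H(\beta d_0+e)$. The point $w=x+d_0u$ lies in $\bar B_\sigma(\mathcal A)$. Since $|d_1-d_0|\le e$,
$$\|w-y\|\le\|x-p\|+2e\le2H\beta d_0+4He.$$
Applying (6) at $w$ yields $u^Tv\le-\tau d_0+L(2H\beta d_0+4He)$.

Insert this in (8), and use $|d_1-d_0|\le e$, $\alpha\tau\le\beta$ and $16H\beta\le1$:
$$\begin{aligned}
d_1^2&\le(1-2\alpha\tau)d_0^2-e^2+2\beta d_0e+2\beta(d_0+e)(2H\beta d_0+4He)\\
&\le(1-2\alpha\tau+4H\beta^2)d_0^2+11H\beta d_0e-\tfrac12e^2\\
&\le(1-2\alpha\tau+65H^2\beta^2)\,d_0^2.
\end{aligned}$$
This proves P2. By Remark II.1, P2 implies P3.

### 3) Other Convex Sets Are Not

In this subsection $\mathcal A$ has interior points. For $\kappa>0$, we call $q\in\mathcal A$ a *$\kappa$-escape point* if for every neighborhood $U$ of $q$ there is a $1$-Lipschitz, inward field $f_0$, vanishing outside $U$, such that $x+\kappa f_0(x)\notin\mathcal A$ for some $x\in\mathcal A$.

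Let $\mathcal C_q=\{\lambda(x-q):\lambda\ge0,\ x\in\mathcal A\}$. We call $q$ *conical* if $\mathcal A$ coincides with $q+\mathcal C_q$ near $q$. In that case $\mathcal C_q$ is closed. The next two claims supply escape points of each kind.

**Claim IV.2 (Nonconical points).** *A nonconical point is a $\kappa$-escape point for every $\kappa>0$.*

*Proof.* Place the point at the origin. There are points of $\mathcal C_0\setminus\mathcal A$ arbitrarily near $0$. The ray through such a point meets $\mathcal A$ in a short, nondegenerate segment $[0,b]$. Hence there are arbitrarily small $b\in\mathcal A$ with $2b\notin\mathcal A$.

Next, for every $\eta>0$ and all sufficiently small $R>0$,
$$u^Tx\le\eta\|x\|,\qquad\forall x\in\mathcal A\cap\bar B_R(0),\ u\in\mathcal N(x). \tag{9}$$
Otherwise there would be $x_j\to0$ and $u_j\in\mathcal N(x_j)$ violating (9), with $u_j\to u$. Then $u\in\mathcal N(0)$, so $u_j^Tx_j\le(u_j-u)^Tx_j=o(\|x_j\|)$, a contradiction.

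Fix a ball $\bar B_r(x_o)\subset\mathcal A$, and define
$$f_0(x)=\frac2\kappa\Big(1-\frac{\|x\|}R\Big)_+\Big[b+\frac\eta r\|x\|(x_o-x)\Big].$$
For $\|x\|\le R$ and $u\in\mathcal N(x)$, we have $u^Tb\le u^Tx\le\eta\|x\|$ and $u^T(x_o-x)\le-r$. Thus $f_0$ is inward. Its Lipschitz constant on $\mathcal A$ is at most
$$\frac2\kappa\Big(\frac{\|b\|}R+\frac{2\eta\operatorname{diam}\mathcal A}r\Big).$$
Choosing $\eta$, then $R$, and then $b$ sufficiently small makes this at most $1$, with support in any prescribed neighborhood of $0$. Finally, $0+\kappa f_0(0)=2b\notin\mathcal A$. ◇

**Claim IV.3 (Shallow approach to a facet).** *Let $F$ be a facet with outer unit normal $a$. Let $x\in\mathcal A\setminus F$ and $q=\mathbf P_F(x)$. If $q$ is conical and $a^T(q-x)<\kappa\|q-x\|$, then $q$ is a $\kappa$-escape point.*

*Proof.* Place $q$ at the origin and write $\mathcal C=\mathcal C_0$. Choose $R\in(0,\|x\|)$ with $a^Tx+\kappa R>0$. The cone $\mathcal C\cap a^\perp$ is generated by $F$, and $x^T\xi\le0$ for $\xi\in F$. Its distance from $x$ is therefore $\|x\|$, so it misses $\bar B_R(x)$.

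Take $w$ in the relative interior of $F$. An outer unit normal $u$ to $\mathcal C$ at a point $\xi$ satisfies $u^T\xi=0$ and $u^Tw\le0$. Equality in the latter forces $u=\pm a$. If $\xi\in\bar B_R(x)$, then $u\neq a$.

It follows that $u^Tw<0$ on the compact set of such pairs $(\xi,u)$ with $\xi\in\bar B_R(x)$ and $u^Ta\ge0$. Choose $M>0$ with $Mu^Tw\le-R$ on this set, and put
$$\tilde f(\xi)=(R-\|\xi-x\|)_+\,a+M\chi(\|\xi-x\|)\,w.$$
Here $\chi=1$ on $[0,R]$, after which it decreases linearly to zero and stays there. If it decreases slowly enough, $\tilde f$ is $1$-Lipschitz.

The field $\tilde f$ has compact support. It is inward for $\mathcal C$ by the choice of $M$, and
$$a^T(x+\kappa\tilde f(x))=a^Tx+\kappa R>0.$$
For small $\varepsilon$, the $1$-Lipschitz field $f_0(\xi)=\varepsilon\tilde f(\xi/\varepsilon)$ is supported in an arbitrarily small ball in which $\mathcal A$ and $\mathcal C$ coincide. It is inward for $\mathcal A$, and its step with gain $\kappa$ takes $\varepsilon x$ out of $\mathcal A$. ◇

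To apply Claim IV.3, let $F,F'$ be distinct facets with outer unit normals $a,a'$. For $x\in F'\setminus F$ and $q=\mathbf P_F(x)$, we have $a'^T(q-x)\le0$. Therefore
$$a^T(q-x)\le\|a-a'\|\,\|q-x\|. \tag{10}$$

**Claim IV.4 (Abundance of escape points).** *If $\mathcal A$ is not a polytope, it has infinitely many $\kappa$-escape points for each $\kappa>0$.*

*Proof.* Necessarily $n\ge2$. By Claim IV.2, we may assume that only finitely many points are nonconical. Let $S$ be any finite set containing them. We find a $\kappa$-escape point outside $S$.

Boundary points with a unique outer unit normal are dense in $\partial\mathcal A$ [14, §2.2]. If such a point $q$ is conical, then $\mathcal C_q$ is a half-space, so $q$ lies in a facet. Thus the union of the facets is dense in $\partial\mathcal A$. By Claim IV.1, there are infinitely many distinct facets $F_k$, with normals $a_k$.

Choose $x_k\notin S$ in the relative interior of $F_k$. Pass to a subsequence along which $a_k$ converges and $(x_k-p)/\|x_k-p\|$ converges for each $p\in S$. For large $j\ne k$,
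$$\|a_j-a_k\|<\kappa,\qquad(x_j-p)^T(x_k-p)>0\quad\forall p\in S.$$
The point $q=\mathbf P_{F_k}(x_j)$ satisfies $(x_j-q)^T(x_k-q)\le0$. Hence $q\notin S$, and in particular $q$ is conical. Since $x_j\notin F_k$, inequality (10) and Claim IV.3 show that $q$ is a $\kappa$-escape point. ◇

Now suppose that $\mathcal A$ is not a polytope. Choose distinct points $q_k$ and numbers $\kappa_k\to0$ such that $q_k$ is a $\kappa_k$-escape point. After passing to a convergent subsequence that omits its limit, the $q_k$ have pairwise disjoint neighborhoods. Take a corresponding field in each neighborhood, and let $f_0$ be their sum.

The sum is inward. It is $2$-Lipschitz, because at most two terms contribute to any difference of its values. For each $k$ there is $x_k\in\mathcal A$ with $x_k+\kappa_kf_0(x_k)\notin\mathcal A$. By convexity, $x_k+\alpha f_0(x_k)\notin\mathcal A$ for all $\alpha\ge\kappa_k$.

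Construction IV.1 now gives an admissible $s$ with $\rho(\alpha)>0$ for every $\alpha>0$. Thus P3 fails, and Theorem II.1 is proved. □

### 4) The Gain Threshold

We prove Theorem II.2. Let $F$ be a facet, given by the inequality $a^Tx\le b$. For $x\in\mathcal A$, applying (6) at $\mathbf P_F(x)$ gives $a^Tf(x)\le L\operatorname{dist}(x,F)$. If $\alpha L\le\kappa^*(\mathcal A)$, it follows that $a^T(x+\alpha f(x))\le b$. Hence $\mathcal A$ is invariant.

Every point of a polytope is conical. If $\alpha L>\kappa^*(\mathcal A)$, Claim IV.3 therefore applies with $\kappa=\alpha L$. Applying Construction IV.1 to $L$ times the resulting field gives $\rho(\alpha)>0$.

Finally, (10) shows that the facet normals are $\kappa^*(\mathcal A)$-separated on the unit sphere. Comparing areas of disjoint spherical caps gives the stated bound. □

### 5) Practical Order One

From here on, $\Xi=\mathbb R^n$ and $\alpha$ is sufficiently small. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $\alpha$ or on the trajectory.

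For part 1 of Theorem II.3, let $L$ and $M$ be a Lipschitz constant and a bound for $f$ on $\bar B_{2\sigma}(\mathcal A)$. Suppose $y\in\bar B_\sigma(\mathcal A)$ and $y^+\notin\mathcal A$. Write $y^+=q+d(y^+)u$, with $u\in\mathcal N(q)$. By (6),
$$d(y^+)=u^T(y-q)+\alpha u^Tf(y)\le d(y)-\alpha\tau d(y^+)+\alpha^2LM.$$
Hence $d(y^+)\le(1-\frac12\alpha\tau)d(y)+\alpha^2LM$. This makes $\bar B_\sigma(\mathcal A)$ invariant, and iterating gives (5) with $\gamma=1$.

For part 2, work in $\operatorname{aff}\mathcal A$. Choose a point $q_0$ of the $C^2$ piece and a unit tangent vector $w$ with positive normal curvature there. Extend the outer normal to a $C^1$ unit field $\nu$ near $q_0$. Apply Construction IV.1 to
$$f_0=\chi\cdot\big(w-(w^T\nu)\nu\big),$$
where $\chi$ is a Lipschitz cutoff with small support, equal to $1$ near $q_0$. This field is tangent to the boundary, and hence inward.

For a boundary point $p$ near $q_0$, let $z=p+\alpha f_0(p)$. Taylor's theorem gives $d(z)\ge c\alpha^2$. The outer normal $u$ at $\mathbf P_{\mathcal A}(z)$ satisfies $u^T\nu(p)\ge1-C\alpha^2$. If $y=p+d(y)\nu(p)$, then $y^+=z+(1-\alpha\tau)d(y)\nu(p)$, and so
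$$d(y^+)\ge u^T(y^+-\mathbf P_{\mathcal A}(z))\ge c\alpha^2+(1-C\alpha)d(y).$$
The trajectory from $q_0$ stays near $q_0$ for at least $c/\alpha$ steps, and this inequality applies inductively to each of them. Thus $\rho(\alpha)\ge c\alpha$.

If $\mathcal A$ is semialgebraic, its relative boundary is a finite union of connected analytic manifolds [15, §2.9]. Those of top dimension are relatively open, and their union is dense. If each had zero second fundamental form, each would lie in a facet. Claim IV.1 would then make $\mathcal A$ a polytope. This completes part 2.

### 6) Practical Order for Singular Curvature

Let $\mathcal A\subset\mathbb R^2$ be $\delta$-regular. Since $\mu$ has no atoms, the boundary is $C^1$. Center orthonormal coordinates at any boundary point, with the second axis along the outer normal. Locally,
$$\mathcal A=\{x:\ x_2\le-\phi(x_1)\},$$
where $\phi$ is convex and $C^1$ on $[-r_0,r_0]$, $\phi(0)=\phi'(0)=0$ and $|\phi'|\le\frac12$.

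The curvature measure of an arc is the increment of $\arctan\phi'$. Hence, for arguments within the chart,
$$|\phi'(r)-\phi'(r')|\le C|r-r'|^\delta, \tag{11}$$
$$\phi'(r+h)-\phi'(r-h)\ge ch^\delta\quad\text{if }(r,-\phi(r))\in\operatorname{supp}\mu. \tag{12}$$
The numbers $r_0,c,C$ can be chosen independently of the center. The supporting line at abscissa $y_1$ also gives
$$y_2+\phi(y_1)\le d(y)\sqrt{1+\phi'(y_1)^2}. \tag{13}$$

For the upper bound, we estimate the error of a single step and then count the steps that incur an error. Fix an admissible $s$ and $\sigma>0$. Let $L\ge\tau$ be a Lipschitz constant of $s$ on $\bar B_\sigma(\mathcal A)$.

**Claim IV.5 (One step).** *For $y\in\bar B_\sigma(\mathcal A)$,*
$$d(y^+)\le(1-\tfrac12\alpha\tau)d(y)+C\alpha^{1+1/\delta}. \tag{14}$$
*The last term can be omitted unless*
$$f(y)\ne0\quad\text{and}\quad\operatorname{dist}(y,\operatorname{supp}\mu)\le C\alpha\|f(y)\|. \tag{15}$$

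*Proof.* Write $v=f(y)$, $d_0=d(y)$ and $d_1=d(y^+)$, and assume $d_1>0$. Center the chart at $\mathbf P_{\mathcal A}(y^+)$, oriented so that $v_1\ge0$. Then
$$y^+=(0,d_1),\qquad y_1=-\alpha v_1,\qquad-\alpha\|v\|\le y_2\le d_0.$$
Let $r_*\in[y_1,0]$ be the zero of $\phi$ nearest to $y_1$. Put $h=r_*-y_1$, so that $0\le h\le\alpha v_1$.

Applying (6) at the point $(r_*,(y_2)_+)$ gives $v_2\le-\tau(y_2)_++Lh+L(y_2)_-$. Therefore
$$d_1\le\Psi(y_2)+\alpha Lh,\qquad\Psi(r):=(1-\alpha\tau)(r)_+-(1-\alpha L)(r)_-. \tag{16}$$
The function $\Psi$ is increasing, with slope at least $\frac12$. If $Lh\le\frac12\tau d_0$, then (16) gives (14) without its last term.

Otherwise $h>0$ and $d_0\le Ch$. Since $\phi>0$ just to the left of $r_*$ and $\phi'(r_*)=0$, the point $(r_*,0)$ lies in $\operatorname{supp}\mu$. Thus (15) holds. By (12), at least one of the following cases occurs.

*Case 1: $\phi'(r_*-h/2)\le-ch^\delta$.* Then $\phi(y_1)\ge ch^{1+\delta}$. By (11) and (13),
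$$y_2\le d_0+Cd_0h^{2\delta}-ch^{1+\delta}.$$
Since $d_0\le Ch$ and $h\le C\alpha$, the middle term is absorbed by half of the last. Now (16) gives
$$d_1\le(1-\alpha\tau)d_0+C\alpha h-ch^{1+\delta}. \tag{17}$$

*Case 2: $k:=\phi'(r_*+h/2)\ge ch^\delta$.* The boundary point with abscissa $r_*+h/2$ has outer normal proportional to $(k,1)$. It lies within $Ch+(y_2)_-$ of $y$. Applying (6) there gives
$$kv_1+v_2\le Ch+2L(y_2)_-.$$
Since $\alpha v_1\ge h$ and $2\alpha L\le1$,
$$d_1=y_2+\alpha v_2\le d_0+C\alpha h-ch^{1+\delta}.$$
As $d_0\le Ch$, this again yields (17).

Maximizing the right side of (17) over $h\ge0$ proves (14). ◇

By (14), $\bar B_\sigma(\mathcal A)$ is invariant. Let $N=\lfloor1/(4\alpha L)\rfloor$.

**Claim IV.6 (Counting the errors).** *Among any $N$ consecutive points of a trajectory in $\bar B_\sigma(\mathcal A)$, at most $C\alpha^{-\delta}$ satisfy (15).*

*Proof.* Let $v^0,\dots,v^{N-1}$ be the values of $f$ at these points. From $\|v^{j+1}-v^j\|\le\alpha L\|v^j\|$ we obtain
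$$\|v^j-v^0\|\le\big((1+\alpha L)^j-1\big)\|v^0\|\le\tfrac12\|v^0\|.$$
If $v^0=0$, no point satisfies (15). Otherwise, let $\ell=\alpha\|v^0\|$. Every step has length at most $3\ell/2$, and advances at least $\ell/2$ in the direction of $v^0$.

Around each point satisfying (15), a ball of radius $C\ell$ has $\mu$-measure at least $c\ell^\delta$. These balls have bounded overlap, because of the steady advance. They all lie in one ball of radius $CN\ell$, which has measure at most $C(N\ell)^\delta$. Hence there are at most $CN^\delta$ of them. ◇

Each block of $N$ steps thus contributes errors totaling at most $C\alpha^{1-\delta+1/\delta}$. Each block also multiplies earlier errors by $(1-\frac12\alpha\tau)^N\le e^{-\tau/(16L)}$. Summing the geometric series proves (a) with $\gamma=1-\delta+1/\delta$.

It remains to find one search direction that attains this order at all small gains.

**Construction IV.2 (A worst-case search direction).** The support of $\mu$ is not the whole boundary. Otherwise, for every large $k$, there would be $k$ disjoint balls of radius $c/k$ centered on it, with total measure at least $ck^{1-\delta}\to\infty$.

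We may therefore center the chart at an endpoint of a maximal boundary segment. After orienting the chart and shrinking $r_0$, we have $\phi=0$ on $[-r_0,0]$. By (11) and (12),
$$cr^\delta\le\phi'(r)\le Cr^\delta,\qquad 0\le r\le r_0.$$
Define
$$g(r)=\max_{|r'|\le r_0}\{r'\phi'(r')-|r'-r|\}.$$
This function is $1$-Lipschitz and satisfies $g(r)\ge r\phi'(r)$ on the chart. Near the origin, set
$$f(y)=\big(y_1,\ -g(y_1)-\lambda d(y)\big),\qquad\lambda=2\tau+4. \tag{18}$$

Let $p=\mathbf P_{\mathcal A}(y)$ be a boundary point, with outer unit normal $u$. Then $u^T(p_1,-g(p_1))\le0$ and $u_2\ge\frac12$. Consequently,
$$u^Tf(y)\le2d(y)-\tfrac12\lambda d(y)=-\tau d(y).$$
Condition (2) is preserved by pointwise convex combinations. We may thus join (18) to $-\tau(y-\mathbf P_{\mathcal A}(y))$ with a Lipschitz cutoff, obtaining an admissible $s=-f$. ◇

Let $R=c_0\alpha^{(1-\delta)/\delta}$, where $c_0$ is a small constant. We first show that
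$$g(r)\le r\,\phi'\big((1+\tfrac14\alpha)r\big),\qquad0<r\le R. \tag{19}$$
Since $r'\phi'(r')$ is nondecreasing, only points $r'=r+h$ with $h\ge0$ matter in the definition of $g$. Each contributes at most $r\phi'(r+h)-h/2$, because $\phi'\le\frac12$. If $h\le\alpha r/4$, this obeys (19). If $h>\alpha r/4$, then
$$rh^{\delta-1}\le r^\delta(\alpha/4)^{\delta-1}\le4c_0^\delta.$$
For small $c_0$, (11) then gives $r\phi'(r+h)-h/2\le r\phi'(r)$, which proves (19).

Let $J=\lceil T/\alpha\rceil$ and $X=R(1+\alpha)^{-J}$. Choose the constant $T$ so large that $\phi'(X)\le\frac12\phi'(R)$ for all small $\alpha$. Note that $X\ge cR$.

Start a trajectory at $(r,-\phi(r))\in\mathcal A$, where $r\in[X,(1+\alpha)X]$. While (18) applies, $y_1(j)=(1+\alpha)^jr$. Over $J$ steps, $y_2$ changes by at most $C(R+\rho(\alpha))$. Since $R$ and $\rho(\alpha)$ tend to zero, induction shows that (18) applies throughout these steps.

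The height $y_2+\phi(y_1)$ is initially zero, and it never exceeds $2\rho(\alpha)$ by (13). In one step it changes by $D(y_1)-\alpha\lambda d(y)$, where
$$D(r)=\phi((1+\alpha)r)-\phi(r)-\alpha g(r).$$
Summing over the $J$ steps gives
$$\sum_{j=0}^{J-1}D\big((1+\alpha)^jr\big)\le(2+J\alpha\lambda)\rho(\alpha)\le C\rho(\alpha).$$

Integrate over $r\in[X,(1+\alpha)X]$ against $dr/r$, which has total mass at most $\alpha$. This yields $\int_X^R D(r)\,dr/r\le C\alpha\rho(\alpha)$. By (19),
$$C\rho(\alpha)\ge\int_0^1\Phi(\alpha\vartheta)\,d\vartheta-\Phi(\tfrac14\alpha),\qquad\Phi(\epsilon):=\int_X^R\phi'((1+\epsilon)r)\,dr. \tag{20}$$
Since $\Phi(\epsilon)=[\phi((1+\epsilon)R)-\phi((1+\epsilon)X)]/(1+\epsilon)$, the function $\Phi$ is $C^1$, with
$$\Phi'(\epsilon)=\frac1{(1+\epsilon)^2}\int_{(1+\epsilon)X}^{(1+\epsilon)R}r\,d\phi'(r).$$
In particular, $\Phi'(0)\ge X(\phi'(R)-\phi'(X))\ge cR^{1+\delta}$. By (11), $|\Phi'(\epsilon)-\Phi'(0)|\le C\alpha^\delta R^{1+\delta}$ for $0\le\epsilon\le\alpha$.

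The right side of (20) therefore equals $\frac14\alpha\Phi'(0)+O(\alpha^{1+\delta}R^{1+\delta})$, and
$$\rho(\alpha)\ge c\,\alpha R^{1+\delta}\ge c\,\alpha^{1-\delta+1/\delta}.$$
This proves (b), and completes the proof of Theorem II.3. □

## V. Conclusions

For locally Lipschitz search directions satisfying (2), the shape of the convex target decides whether a constant gain can force a residual error. Polytopes, and only polytopes, are exactly stable at small gains for every such direction. In the unconstrained case, every other semialgebraic convex set has a worst-case residual of first order in the gain, while planar sets with singular curvature realize every higher order. We leave open the corresponding classifications for continuously differentiable search directions and for attractivity without stability.
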